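# Pointwise rates for local linear regression with a smooth functional predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, at a curve $x$, of a regression functional with Lipschitz gradient. The predictor has $\nu\ge1$ bounded derivatives, and otherwise only a lower bound on its small ball probabilities is assumed. Baíllo and Grané stated the rate $n^{-4/(4+\tau)}$ for predictors of fractal order $\tau$. We show that no estimator has this rate under their hypotheses, and we find the rate that holds at typical curves. Our risk is the mean squared error at $x$, maximized over the regression functional and then averaged over $x$. For normal errors its minimax order is
$$n^{-2s/(2s+\tau)},\qquad s=\max\Big\{1,\ \frac{4\nu-(2/\tau-1)_+}{2\nu+1}\Big\},$$
with $n/\log n$ in place of $n$ when $\tau=2$. The upper bound comes from a finite-sample inequality for a local linear estimator that fits intercepts and slopes at different bandwidths. It needs no invertibility condition and only a finite error variance. For small ball probabilities at least $\exp(-r^{-\alpha})$, $0<\alpha\le1/\nu$, we determine the minimax risk within a factor $\log\log n$.

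**Keywords:** Functional data, local linear regression, small ball probability, fractal order, minimax rate.

**AMS Classification:** 62G08 (62R10, 62C20)

## 1 Introduction

When the predictor in a regression problem is a curve, there is no natural design density. The information available near a curve $x$ is usually described instead by the small ball probability $\varphi_x(r):=P\{\|X-x\|<r\}$. This quantity suffices to control a kernel estimator (Ferraty and Vieu 2006). We ask what it guarantees when the regression function has a second order of smoothness.

Let $X_1,\dots,X_n$ be independent copies of a fully observed random element $X$ of $H=L^2[0,1]$, with law $P$, and let
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The errors are independent of each other and of the curves, with mean zero and variance $\sigma^2\in(0,\infty)$.

Baíllo and Grané (2007) proposed a local linear estimator with bandwidth $h$, whose slope is expanded in $J$ basis functions. For curves with a bounded derivative of order $\nu$, their theorem states that the conditional mean squared error at $x$ is
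$$\big(O(J^{-\nu})+O_P(h^2)\big)^2+O_P\big((n\varphi_x(h))^{-1}\big).\tag{1}$$
If $X$ has fractal order $\tau$, that is, $\varphi_x(r)\asymp r^\tau$, this gives the rate $n^{-4/(4+\tau)}$.

Later results add conditions on the design. Ferraty and Nagy (2022), who questioned the rigour of (1), prove a bound of the same kind for the projection estimator. They assume that certain local conditional moments are differentiable, and they restrict the smallest eigenvalue of an associated $J\times J$ matrix. Berlinet, Elamine and Mas (2011) obtain $h^4+(n\varphi_x(h))^{-1}$ for a regularized estimator. They require independent coordinates, and in the infinite-dimensional Gaussian case the curves $x$ for which they verify their conditions form a null set. Jirak, Kneip, Meister and Pahl (2025) treat local polynomials under a further distributional condition, which they check in a Gaussian example.

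Lower bounds are given by Mas (2012) for the pointwise risk, and by Adcock, Maier and Parhi (2025) for the integrated risk under product measures. Rates governed by an intrinsic dimension are also known in a fixed Euclidean space (Bickel and Li 2007, Hamm and Steinwart 2021), where no cut-off $J\to\infty$ is needed.

Here we use only the two design assumptions behind (1), namely small ball probabilities and smoothness of the curves. At exceptional curves (1) turns out to be false, whatever the estimator. At typical curves, if $\varphi_x\ge\varphi$ and $\varphi$ grows at least like a power $\tau>2$, we prove the finite-sample bound
$$C\big\{(J^{-\nu}+J^{1/2}h^2)^2+(n\varphi(h))^{-1}\big\},\tag{2}$$
uniformly in $m$. The power $J^{1/2}$ cannot be lowered. A more general inequality gives the exact minimax rate for every $\tau>0$ and every integer $\nu\ge1$. We also treat exponentially small ball probabilities. The results quoted above remain sharper for designs satisfying their additional conditions, and our lower bounds show that some such condition is necessary.

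The estimators are defined in Section 2 and the results are stated in Section 3. All proofs are in the Appendix.

## 2 Local linear smoothing with several bandwidths

Let $\mathcal M$ be the class of Fréchet differentiable functions $m:H\to\mathbb R$ with
$$|m(0)|\le1,\qquad\|\nabla m(0)\|\le1,\qquad\|\nabla m(u)-\nabla m(v)\|\le\|u-v\|.$$
Fix an orthonormal basis $\{\phi_j\}_{j\ge1}$, and let $\Pi_J$ be the projection onto the span of its first $J$ elements, with $\Pi_0=0$. Fix also a Borel set $G\subset H$ of curves at which $m$ is to be estimated. In the simplest case $P(G)=1$.

### 2.1 Sharing the slope between neighbourhoods

Fitting $J$ slope coefficients in every neighbourhood of radius $h$ multiplies the number of parameters by $J$. We therefore fit intercepts at scale $h$ and share slopes over larger neighbourhoods, as in the fixed effects estimator for panel data. The parameters are the bandwidths $h_k=2^kh$ and cut-offs $J_k\ge0$, for $k=0,\dots,K$, and an integer $L\ge1$.

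Given $x\in G$, insert it into the list $X_1,\dots,X_n$ at a uniformly random position $I$. Call the new list $u_1,\dots,u_{n+1}$. Attach the response $y_I=0$ to $x$ and the observed responses $y_i$ to the other curves. This use of a zero response comes from Vovk (2001) and Azoury and Warmuth (2001). Discard the indices with $u_i\notin G$.

Scan the list, keeping a curve when its distance to all those already kept is at least $2h_0$. This gives a set $Z_0$. Obtain $Z_k$ from $Z_{k-1}$ in the same way, with distance $2h_k$. Put $z_{-1}(i)=u_i$, and let $z_k(i)$ be the first element of $Z_k$ such that
$$\|z_k(i)-z_{k-1}(i)\|<2h_k.\tag{3}$$

Sort the indices lexicographically by $(z_K(i),\dots,z_0(i),i)$. Cut the sorted list into consecutive runs of length $L$, the last one possibly shorter. A *cell of level $k$* is a class of indices having the same run and the same $z_k(i)$. The cells are nested, and those of level $K$ are called *blocks*. We write $Q_k(i)$ for the cell of level $k$ containing $i$.

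### 2.2 Estimating the regression function

Give each cell $Q$ of level 0 an intercept $a_Q$, and each cell $Q$ of level $k$ a slope $b_{k,Q}\in\Pi_{J_k}H$. Minimize
$$\sum_i\Big(y_i-a_{Q_0(i)}-\sum_{k=0}^K\langle b_{k,Q_k(i)},u_i-z_0(i)\rangle\Big)^2.\tag{4}$$
The fitted values are unique and equal $\mathbf S\mathbf y$, where $\mathbf S$ is an orthogonal projection that acts on each block separately. The *multiscale local linear estimator* is
$$\hat m_{ML}(x):=(\mathbf S\mathbf y)_I.$$

The choice of parameters can be avoided by using minimax linear weights, an idea due to Sacks and Ylvisaker (1978); see also Donoho (1994). Put
$$F(w,x):=\sup_{m\in\mathcal M}\Big(\sum_{i=1}^nw_im(X_i)-m(x)\Big)^2+\sum_{i=1}^nw_i^2.$$
This function is continuous in $(w,x,X_1,\dots,X_n)$, and strictly convex and coercive in $w$. Its minimizer $\hat w$ is therefore unique and measurable. We define
$$\hat m_O(x):=\sum_{i=1}^n\hat w_iY_i.$$
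This estimator does not depend on $G$, on the basis or on any tuning parameter.

## 3 Asymptotic behaviour

We first explain why some curves $x$ have to be excluded.

**Proposition:** *Let $\tau>0$ and let the errors be normal. There is a law of $X$ with the following properties. The trajectories are periodic, with uniformly bounded derivatives of each order. For every $J$, the first $J$ Fourier coefficients have a joint density. Also $\varphi_0(r)\asymp r^\tau$ as $r\to0$. Finally, for every sequence of estimators there are a continuous affine function $m$ and $c>0$ such that*
$$\limsup_{n\to\infty}P\big\{(\hat m(0)-m(0))^2\ge c\,n^{-2/(2+\tau)}(\log n)^{-4}\big\}>0.$$

This contradicts (1) for $h\asymp n^{-1/(4+\tau)}$ and $J\asymp h^{-2/\nu}$, although the local design matrix is then nonsingular with probability tending to one. The gap in the proof of (1) is that upper bounds on the entries of that matrix are used to bound its inverse.

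We therefore consider
$$R_n(\hat m,x):=\sup_{m\in\mathcal M}E(\hat m(x)-m(x))^2,\qquad R_n(\hat m,G):=\int_GR_n(\hat m,x)\,dP(x),$$
using the upper integral if necessary. The least favourable $m$ may depend on $x$. Our upper bounds thus also control the prediction error for a fixed $m$, whereas our lower bounds concern only the pointwise problem.

Throughout, $\nu\ge1$ is an integer and $n\ge3$. The first hypothesis bounds the small ball probabilities on $G$.

**(B1)** There is a nondecreasing $\varphi:(0,1]\to(0,1]$ such that $\varphi_x(r)\ge\varphi(r)$ for all $x\in G$ and $0<r\le1$. We put $\varphi(r)=\varphi(1)$ for $r>1$.

The second expresses the smoothness of the curves.

**(B2)** There is $A\ge1$ such that $\|x-\Pi_Jx\|\le A(J+1)^{-\nu}$ for all $x\in G$ and $J\ge0$.

Let $\mathcal C_\nu$ be the set of $x\in C^\nu[0,1]$ with $\max_{0\le l\le\nu}\sup|x^{(l)}|\le1$. By Jackson's theorem, (B2) holds on $\mathcal C_\nu$ for the Legendre basis, with $A$ depending only on $\nu$. For periodic curves the trigonometric basis may be used.

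**Theorem 1:** *Assume (B1) and (B2). There is a constant $C$, depending only on $A$ and $\sigma$, for which the following hold.*

*(a) Suppose that $n\varphi(h_K)\ge1$, take $L=\lceil(n+1)\varphi(h_K)\rceil$, and put*
$$\delta_k:=\min\{h,(J_k+1)^{-\nu}\},\qquad N:=\frac1{\varphi(h)}+\sum_{k=0}^K\frac{J_k}{\varphi(h_k)}.$$
*Then both $\hat m=\hat m_{ML}$ and $\hat m=\hat m_O$ satisfy*
$$R_n(\hat m,G)\le C\bigg(\delta_K+\sum_{k<K}h_k\delta_k\sqrt{\frac{\varphi(h_K)}{\varphi(h_k)}}+h^2\sqrt{N\varphi(h_K)}\bigg)^2+C\,\frac Nn.\tag{5}$$

*(b) For all $h>0$ and all integers $J\ge2$ and $1\le t\le J$,*
$$R_n(\hat m_O,G)\le C\Big(J^{-2\nu}\log J+\frac{Jh^4}{t}+\frac{(3J)^t}{\sqrt n\,\varphi(h)}\Big).\tag{6}$$

When slopes are fitted only at the largest bandwidth, (5) becomes the counterpart of (1).

**Corollary 1:** *Assume (B1) and (B2), and let $J\ge1$ and $n\varphi(h)\ge1$. Suppose that, for some $\tau>2$, $\varphi(r)\ge(r/h)^\tau\varphi(h)$ whenever $h\le r\le J^{1/\tau}h$. Then $R_n(\hat m_O,G)$ is bounded by (2), with $C=C(A,\sigma,\tau)$. The same holds for $\hat m_{ML}$ with suitable parameters.*

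For the rates, let $\mathcal P(\nu,\varphi)$ be the class of laws for which (B1) holds on a Borel set $G\subset\mathcal C_\nu$ of probability one. Define
$$s:=\begin{cases}1,&\tau\le1/\nu,\\[2pt]\dfrac{4\nu+1-2/\tau}{2\nu+1},&1/\nu<\tau<2,\\[6pt]\dfrac{4\nu}{2\nu+1},&\tau\ge2,\end{cases}\qquad\rho_n:=\begin{cases}n^{-2s/(2s+\tau)},&\tau\ne2,\\[2pt](n^{-1}\log n)^{4\nu/(6\nu+1)},&\tau=2.\end{cases}$$
From now on the constants in $\lesssim$ and $\asymp$ depend only on $\sigma$ and on the fixed parameters in the hypotheses.

**Theorem 2:** *Let $\tau>0$.*

*(a) If (B1) and (B2) hold with $\varphi(r)=cr^\tau$, then $R_n(\hat m_O,G)\lesssim\rho_n$. The same holds for $\hat m_{ML}$ with suitable parameters.*

*(b) Let the errors be normal. For each $n$ there is a law in $\mathcal P(\nu,r^\tau)$ such that, at every $x$ in its support, $\varphi_x(r)\asymp r^\tau$ for $r\le1$ and $R_n(\hat m,x)\gtrsim\rho_n$ for every estimator. Consequently*
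$$\inf_{\hat m}\ \sup_{P\in\mathcal P(\nu,r^\tau)}R_n(\hat m,H)\asymp\rho_n.$$

*(c) Let the errors be normal and let $\varepsilon_n\to0$. There is a single law in $\mathcal P(\nu,r^\tau)$ such that, for infinitely many $n$, $R_n(\hat m,x)\ge\varepsilon_n\rho_n$ for every estimator and every $x$ in its support.*

The kernel rate $n^{-2/(2+\tau)}$ can thus be improved exactly when $\nu\tau>1$. For $\tau>2$ the rate is $n^{-8\nu/(8\nu+(2\nu+1)\tau)}$. Its exponent tends to $4/(4+\tau)$ as $\nu\to\infty$, but is smaller for every finite $\nu$.

The next result concerns exponentially small ball probabilities. Put
$$\rho_n^*:=(\log n)^{-\frac{2\nu}{2\nu+1}\left(1+\frac4\alpha\right)}.$$

**Theorem 3:** *Let $0<\alpha\le1/\nu$.*

*(a) If (B1) and (B2) hold with $\varphi(r)=\exp(-cr^{-\alpha})$, then $R_n(\hat m_O,G)\lesssim\rho_n^*\log\log n$. For $\alpha=1/\nu$ the same bound holds for $R_n(\hat m_O,H)$, uniformly over all laws concentrated on $\mathcal C_\nu$, without (B1).*

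*(b) Let the errors be normal. For each $n$ there is a law in $\mathcal P(\nu,\exp(-r^{-\alpha}))$ such that $R_n(\hat m,x)\gtrsim\rho_n^*$ for every estimator and every $x$ in its support.*

We do not know whether the factor $\log\log n$ is needed. Finally, we return to a fixed curve $x$, under hypotheses whose constants may depend on $x$.

**Corollary 2:** *Suppose that $\sup_J(J+1)^\nu\|x-\Pi_Jx\|<\infty$ for $P$-almost every $x$.*

*(a) If $\liminf_{r\to0}r^{-\tau}\varphi_x(r)>0$ for almost every $x$, then $R_n(\hat m_O,x)=o(\rho_n\log^2n)$ for almost every $x$.*

*(b) If $0<\alpha\le1/\nu$ and $\limsup_{r\to0}r^\alpha\log(1/\varphi_x(r))<\infty$ for almost every $x$, then $R_n(\hat m_O,x)=o(\rho_n^*(\log\log n)^3)$ for almost every $x$.*

## Appendix

We begin with two known results and three lemmas, and then prove the statements of Section 3 in order.

**Two-point inequality** (from Tsybakov 2009, Lemma 2.6): *Let the errors be normal, and let $P_0,P_1$ be the laws of the sample under regression functions $m_0,m_1$. Put $\Delta=|m_1(x)-m_0(x)|$. Every estimator satisfies*
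$$\sum_{j=0,1}P_j\{|\hat m(x)-m_j(x)|\ge\Delta/2\}\ge\tfrac12\exp\Big(-\frac{n\,E(m_1(X)-m_0(X))^2}{2\sigma^2}\Big).$$
In particular, taking $m_0=0$,
$$m_1\in\mathcal M\ \text{ and }\ nE\,m_1(X)^2\lesssim1\quad\Longrightarrow\quad R_n(\hat m,x)\gtrsim m_1(x)^2.\tag{7}$$

**Johnson–Lindenstrauss lemma** (1984): *There is an absolute constant $C_0$ with the following property. For any $p\ge2$ vectors in $H$ and any $J\ge1$, there is a linear map $T$ from their span to $\mathbb R^J$ such that any two of them satisfy*
$$|\langle Tu,Tv\rangle-\langle u,v\rangle|\le C_0(J^{-1}\log p)^{1/2}\|u\|\|v\|.$$
This follows from the usual form by polarization. If the factor on the right is at least 1, one can take $T=0$.

The rank argument in the first lemma is that of Alon (2009).

**Lemma 1:** *Assume (B2). Let $J\ge2$, $1\le t\le J$, $p=2(3J)^t+1$ and $u_1,\dots,u_p\in G$. For some $i$ there are weights $(w_j)_{j\ne i}$ such that*
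$$\sum_jw_j=1,\qquad\sum_j|w_j|\le\Lambda:=20\sqrt{J/t},\qquad\Big\|\sum_jw_ju_j-u_i\Big\|\le\Delta:=C_1AJ^{-\nu}\sqrt{\log J},\tag{8}$$
*where $C_1$ is an absolute constant.*

**Proof of Lemma 1:** Suppose not. For each $i$, the point $(1,u_i)$ then lies outside the closed convex symmetric set
$$\Big\{\sum_{j\ne i}w_j(1,u_j)+(0,e):\ \sum_j|w_j|\le\Lambda,\ \|e\|\le\Delta\Big\}.$$
Separation gives an affine function $f_i=c_i+\langle g_i,\cdot\rangle$ with $f_i(u_i)=1$, $|f_i(u_j)|\le1/\Lambda$ for $j\ne i$, and $\|g_i\|\le1/\Delta$.

Apply the Johnson–Lindenstrauss lemma to the $2p$ vectors $g_i$ and $u_j-\Pi_Ju_j$, and set
$$B_{ij}=c_i+\langle g_i,\Pi_Ju_j\rangle+\langle Tg_i,T(u_j-\Pi_Ju_j)\rangle.$$
This matrix has rank at most $2J+1\le3J$. Since $\log(2p)\lesssim t\log J$, a large enough $C_1$ gives $|B_{ij}-f_i(u_j)|\le1/\Lambda$. Divide each row by its diagonal entry. The off-diagonal entries then have modulus at most $4/\Lambda=(t/(25J))^{1/2}$.

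Now raise every entry to the power $t$. The rank $r$ of the resulting matrix is at most the number of monomials of degree $t$ in $3J$ variables, so
$$r\le\binom{3J+t-1}{t}\le\min\{(3J)^t,(4eJ/t)^t\}.$$
The squared trace of a square matrix is at most its rank times the sum of its squared entries. Hence $p^2\le r\{p+p^2(t/(25J))^t\}$, and so $1\le\frac12+(4e/25)^t<1$. This is a contradiction. □

**Lemma 2:** *Let $\mathcal I\subset[0,1]$ be an interval, $R\ge1$ an integer and $D\in\{1,2,4,\dots\}$. There are orthonormal $C^\infty$ functions $e_{i,j}$, $i\le R$, $j\le D$, such that $e_{i,j}$ is supported inside the $i$-th of $R$ equal subintervals of $\mathcal I$ and*
$$\sup|e_{i,j}^{(l)}|\le C(\mathcal I,\nu)\,R^{1/2}(RD)^l,\qquad0\le l\le\nu.$$

**Proof of Lemma 2:** Divide $\mathcal I$ into $RD$ equal pieces, and put on each a rescaled copy of a fixed smooth bump, with unit norm. The $l$-th derivatives are $O((RD)^{l+1/2})$. Within each of the $R$ subintervals, combine the $D$ bumps by a normalized Hadamard matrix, whose entries are $\pm D^{-1/2}$. □

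The last lemma concerns a Cantor set of dimension $\tau$. Put $d=\lfloor\tau\rfloor+1$ and $q=2^{-d/\tau}<1/2$. Let
$$U=\sum_{i\ge1}q^{i-1}\eta_i,$$
where the *letters* $\eta_i$ are independent and uniform on $\{-1,1\}^d$. A given word of length $j$ is a prefix of $(\eta_i)$ with probability $q^{j\tau}$. Two values of $U$ whose longest common prefix has length $j$ are at distance $\asymp q^j$.

Fix integers $\ell\ge1$ and $0\le p\le\ell$, and put $h=q^\ell$. Words of length $\ell$ are called *leaves*. Let $\mathcal E$ be a Euclidean space with an orthonormal basis indexed by the words of length $p$. For a leaf $c$, let $e_c$ be the basis vector indexed by its last $p$ letters. We also fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$.

**Lemma 3:** *Put $w=h^2\sum_{i=0}^pq^{-i(1-\tau/2)}$. For any numbers $z_c\in[-1,1]$ indexed by the leaves, there is a $C^\infty$ function $f$ on $\mathbb R^d\times\mathcal E$ such that $f(U,he_c)=wz_c$ whenever $(\eta_i)$ begins with $c$. The function, its gradient and the operator norm of its Hessian are bounded by a constant depending only on $\tau$.*

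**Proof of Lemma 3:** For a word $a=(a_1,\dots,a_j)$, put $y_a=\sum_{i\le j}q^{i-1}a_i$ and $O_a=y_a+q^j(-2,2)^d$. The cubes of the one-letter extensions of $a$ are disjoint and lie in $y_a+q^j[-1-2q,1+2q]^d\subset O_a$.

Take a smooth $\chi$ with compact support in $(-2,2)^d$ and equal to 1 on $[-1-2q,1+2q]^d$. For each word $a$ of length $j\in[\ell-p,\ell]$ define
$$g_a=q^{j+(\ell-j)\tau/2}\sum_{c\text{ extends }a}z_ce_c,\qquad f_a(y,v)=\chi\Big(\frac{y-y_a}{q^j}\Big)\,\psi\Big(\frac{\|v\|^2}{q^{2j}}\Big)\langle g_a,v\rangle,$$
and let $f=\sum_af_a$.

The $q^{-(\ell-j)\tau}$ vectors $e_c$ appearing in $g_a$ are orthonormal, so $\|g_a\|\le q^j$. By scaling, $f_a$, its gradient and its Hessian are $O(q^{2j})$, $O(q^j)$ and $O(1)$ respectively, whatever the dimension of $\mathcal E$.

Fix $(y,v)$. Only the words with $y\in O_a$ contribute near this point, and they form a chain with at most one word of each length. This bounds $f$ and its gradient. For every word in the chain except the longest, the factor $\chi$ equals 1 near $y$. The factor $\psi$ is constant near $v$ unless $q^j\le\|v\|\le2q^j$, which holds for at most one $j$. Thus all but at most two terms are locally linear, and the Hessian is bounded.

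At $(U,he_c)$ only the prefixes of $c$ contribute, and for them $\chi=\psi=1$. The value there is $z_ch\sum_{j=\ell-p}^\ell q^{j+(\ell-j)\tau/2}=wz_c$. □

**Proof of the proposition:** Use the trigonometric basis and put $v_j=2^{-j}\phi_j$. Let $W$ be a positive integer variable with $P\{W>j\}=2^{-j\tau}$, and let $U_j$ be uniform on $[-1,1]$, all independent. Define
$$X=v_W+2^{-W}Z,\qquad Z=\sum_{j\ge1}2^{-j^2}U_j(v_j-v_{j+1}).$$
Derivatives of each order are uniformly bounded. Since $\|Z\|\le1/2$, we have $\|X\|\asymp2^{-W}$ and $\varphi_0(r)\asymp r^\tau$. The first $J$ coefficients of $Z$ are an invertible triangular transform of $U_1,\dots,U_J$, so those of $X$ have a density.

The affine function $f_j(u)=2^{-j}\big(1-\sum_{i\le j}2^i\langle u,\phi_i\rangle\big)$ has gradient of norm at most 2. It satisfies
$$f_j(0)=2^{-j},\qquad f_j(X)=2^{-j}\big(1_{\{W>j\}}-2^{-W-j^2}U_j\big),\qquad Ef_j(X)^2\lesssim2^{-j(2+\tau)}.$$
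Let $m_\xi=\sum_j\xi_jj^{-2}f_j$, where the $\xi_j$ are independent and uniform on $\{0,1\}$. Let $\pi_j(\xi)$ be the probability, under $m_\xi$ and with sample size $n_j=\lceil2^{j(2+\tau)}\rceil$, that $|\hat m(0)-m_\xi(0)|\ge j^{-2}2^{-j-1}$.

The two-point inequality, applied to the two values of $\xi_j$, gives $E\pi_j(\xi)\gtrsim1$. By the reverse Fatou lemma, $\limsup_j\pi_j(\xi)>0$ for some $\xi$. Finally, $j^{-4}4^{-j}\asymp n_j^{-2/(2+\tau)}(\log n_j)^{-4}$. □

**Proof of Theorem 1:** An estimator $\sum_iw_iY_i$, with weights independent of the errors, has $R_n(\hat m,x)\le\max(1,\sigma^2)\,EF(w,x)$. Since $\hat w$ minimizes $F$, it suffices to bound $\int_GEF(w,x)\,dP(x)$. We do so for the weights of $\hat m_{ML}$ in (a), and for other convenient weights in (b). By (B2) with $J=0$, on $G$ we have $\|\nabla m\|\le1+A$ and $|m|\le(1+A)^2$.

*(a) Counting the cells.* Put $M=n+1$. The open balls of radius $h_k$ centred at the points of $Z_k$ are disjoint, so $|Z_k|\le1/\varphi(h_k)$. Since $z_k(i)$ determines $z_{k+1}(i)$, the indices with a given $z_k(i)$ are consecutive in the sorted list. The number of cuts is at most $M/L\le1/\varphi(h_K)$. Hence there are at most $2/\varphi(h_k)$ cells of level $k$, and
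$$\sum_{i,j}S_{ij}^2=\operatorname{rank}\mathbf S\le2N,\qquad L\le2M\varphi(h_K).\tag{9}$$

*Reduction to a fixed list.* Write $\mathbf T=\mathrm{Id}-\mathbf S$ and $\mathbf m=(m(u_i))_i$. When $I=i$, the weights are $(S_{ij})_{j\ne i}$ and the conditional bias is $-(\mathbf T\mathbf m)_i-S_{ii}m(u_i)$. For a vector $\mathbf f$ depending on $m$, define the seminorm
$$[\mathbf f]:=\Big(\frac1M\sum_i\sup_{m\in\mathcal M}(\mathbf T\mathbf f)_i^2\Big)^{1/2},$$
where the sum runs over the indices with $u_i\in G$.

If $x$ is drawn from $P$, the list $(u_i)$ is independent of $I$. As in the leave-one-out analysis of Forster and Warmuth (2002), we may therefore average over $I$ with the list fixed. By (9),
$$\int_GEF(w,x)\,dP(x)\le2E[\mathbf m]^2+CN/n.\tag{10}$$
We now bound $[\mathbf m]$ for an arbitrary list.

*Decomposition.* We apply chaining to the gradient. For $Q=Q_k(i)$ put
$$g_{k,Q}=\nabla m(z_k(i))-\nabla m(z_{k+1}(i))\quad(k<K),\qquad g_{K,Q}=\nabla m(z_K(i)).$$
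These vectors depend on $i$ only through $Q$, and their sum over $k$ is $\nabla m(z_0(i))$. By (3), $\|g_{k,Q}\|\le\gamma_k$, where $\gamma_k=4h_k$ for $k<K$ and $\gamma_K=1+A$.

Put $\xi_{k,i}=(\mathrm{Id}-\Pi_{J_k})(u_i-z_0(i))$. By (3) and (B2), $\|\xi_{k,i}\|\le2A\delta_k$. Taylor's formula at $z_0(i)$ gives $\mathbf m=\mathbf v+\sum_k\mathbf f_k+\mathbf e$, where
$$v_i=m(z_0(i))+\sum_k\langle\Pi_{J_k}g_{k,Q_k(i)},u_i-z_0(i)\rangle,\qquad f_{k,i}=\langle g_{k,Q_k(i)},\xi_{k,i}\rangle,\qquad|e_i|\le2h^2.$$
The vector $\mathbf v$ belongs to the linear model (4), so $\mathbf T\mathbf v=0$.

*The truncation terms.* Let $B$ be a block containing $N_{k,B}$ cells of level $k$. For $i\in B$, the Cauchy–Schwarz inequality gives
$$\sup_m(\mathbf T\mathbf f_k)_i^2\le\gamma_k^2N_{k,B}\sum_{Q\subset B}\Big\|\sum_{j\in Q}T_{ij}\xi_{k,j}\Big\|^2,$$
the sum being over those cells. The matrix $\mathbf T$ is a contraction. Applying it to each basis coordinate shows that
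$$\sum_{i\in B}\Big\|\sum_{j\in Q}T_{ij}\xi_{k,j}\Big\|^2\le\sum_{j\in Q}\|\xi_{k,j}\|^2.$$
Since $|B|\le L$ and $\sum_BN_{k,B}\le2/\varphi(h_k)$, we obtain from (9)
$$[\mathbf f_k]^2\le16A^2\gamma_k^2\delta_k^2\,\varphi(h_K)/\varphi(h_k).$$

*The remainder.* Each row of $\mathbf S$ has at most $L$ nonzero entries, so
$$|(\mathbf T\mathbf e)_i|\le2h^2\Big\{1+\Big(L\sum_jS_{ij}^2\Big)^{1/2}\Big\}.$$
By (9) and $N\varphi(h_K)\ge1$,
$$[\mathbf e]^2\le8h^4(1+2NL/M)\le40h^4N\varphi(h_K).$$
Substituting $[\mathbf m]\le\sum_k[\mathbf f_k]+[\mathbf e]$ in (10) proves (5).

*(b)* A maximal $2h$-separated subset of $G$ has at most $1/\varphi(h)$ elements. It yields a partition of $G$ into at most that many Borel parts of diameter at most $4h$. This is the only use of (B1).

Form $g=\lfloor\sqrt n\rfloor$ disjoint groups of $g$ sample curves. Say that a group *represents* $x\in G$ if there are weights satisfying (8), with $x$ in place of $u_i$, supported on members of the group that lie in the same part as $x$.

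Among any $g+1$ curves, each part contains fewer than $p$ curves that are not represented by the other $g$. Otherwise Lemma 1 could be applied to $p$ of them. Let $x$ be drawn from $P$. By exchangeability, the probability that $x\in G$ and a given group fails to represent it is at most $p/(g\varphi(h))$. By Markov's inequality, the probability that $x\in G$ and more than half of the groups fail is at most $2p/(g\varphi(h))$. On that event we use $F(0,x)\le(1+A)^4$.

Otherwise, for $x\in G$, average the weights of the representing groups. The average $w$ still satisfies (8), and $\sum_iw_i^2\le2\Lambda^2/g$. Taylor's formula at $x$ gives
$$F(w,x)\le(\Delta+8\Lambda h^2)^2+2\Lambda^2/g.$$
Since $\Lambda^2\le400(3J)^t$, inequality (6) follows. □

**Proof of Corollary 1:** Take $K=\lfloor\tau^{-1}\log_2J\rfloor$, $J_K=J$, and $J_k=0$ for $k<K$. If $K\ge1$, replace $\varphi(r)$ on $(0,1]$ by its minorant $\min\{\varphi(r),(r/h)^\tau\varphi(h)\}$, and use this same formula for $r>1$. The proof of Theorem 1(a) applies to any nondecreasing minorant. We then have $\varphi(h_k)=2^{k\tau}\varphi(h)$ for $k\le K$, so $N\le(1+2^\tau)/\varphi(h)$ and $N\varphi(h_K)\lesssim J$. The sum in (5) is at most $J^{1/2}h^2\sum_{k\ge0}2^{k(1-\tau/2)}\lesssim J^{1/2}h^2$. □

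**Proof of Theorem 2:** Put $\theta=2\nu/(2\nu+1)$ and $\mu=\min\{1,1/(\nu\tau)\}$. For $0<h\le1$ define
$$\omega(h)=\begin{cases}h^2,&\tau>2,\\h^2\log(e/h),&\tau=2,\\h^{2-\mu(1-\tau/2)},&\tau<2,\end{cases}\qquad\beta(h)=\min\{h,\omega(h)^\theta\}.$$
Then $h^2\le\omega\le h$. Moreover $\beta=h$ if $\nu\tau\le1$, and $\beta\asymp\omega^\theta$ otherwise. For $\tau\ne2$ we have $\beta=h^s$. Direct substitution shows, for $\tau=2$ as well, that
$$h\asymp(n\rho_n)^{-1/\tau}\quad\Longrightarrow\quad\beta(h)^2\asymp(nh^\tau)^{-1}\asymp\rho_n.\tag{11}$$

*(a)* Take $h=(n\rho_n)^{-1/\tau}$. For bounded $n$ the assertion is trivial, so we may assume $n\varphi(h)\ge1$. If $\nu\tau\le1$, use (5) with $K=0$ and $J_0=0$.

Let $\nu\tau>1$, and take
$$J_K=J=\lceil\omega^{-2/(2\nu+1)}\rceil,\qquad K=\lfloor\tau^{-1}\log_2J\rfloor.$$
We have $\omega\ge h^{\nu\tau+\tau/2}$. This is clear for $\tau\ge2$, and follows from $2-\mu\le1/\mu$ for $\tau<2$. Hence $J\le2h^{-\tau}$, $h_K\lesssim1$, and $\varphi(h_k)\asymp2^{k\tau}h^\tau$ for $k\le K$.

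We choose the remaining cut-offs so that
$$\sum_{k<K}J_k2^{-k\tau}\lesssim1,\qquad\sum_{k<K}h_k\delta_k2^{-k\tau/2}\lesssim\omega.\tag{12}$$
For $\tau\ge2$ the choice $J_k=0$ works, since $\delta_k\le h$ and $K\lesssim\log(e/h)$.

For $1/\nu<\tau<2$ put $\lambda=h^{-\mu}$, so that $\lambda^{\tau\nu}=1/h$. Take $J_k=0$ if $2^k<\lambda$, and $J_k=\lceil\lambda^\tau(2^k/\lambda)^{1/\nu}\rceil$ otherwise. The first sum in (12) is at most $2\sum_{2^k\ge\lambda}(2^k/\lambda)^{1/\nu-\tau}\lesssim1$. Since $\delta_k\le h\min\{1,\lambda2^{-k}\}$, the second is at most
$$h^2\sum_{k\ge0}2^{k(1-\tau/2)}\min\{1,\lambda2^{-k}\}\lesssim h^2\lambda^{1-\tau/2}=\omega.$$

By (12), $N\lesssim h^{-\tau}$ and $N\varphi(h_K)\lesssim J$. The bracket in (5) is therefore $\lesssim J^{-\nu}+J^{1/2}\omega\lesssim\omega^\theta$. Now apply (11).

*(b) The design.* Choose $\ell\ge1$ so that $h=q^\ell\asymp(n\rho_n)^{-1/\tau}$, and let $p=\lfloor\mu\ell\rfloor$. In Lemma 3 we then have $w\asymp\omega$, and $D:=\dim\mathcal E=2^{dp}\le h^{-1/\nu}$.

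Fix three disjoint intervals in $[0,1]$. Using Lemma 2, identify $\mathbb R^d$ isometrically with a space of smooth functions on the first interval. Identify $\mathcal E$ with a space of functions on the second, in such a way that the derivatives of $e_c$ up to order $\nu$ are $O(D^\nu)=O(1/h)$.

On the third interval we use the nearly orthogonal vectors of DeVore (2007). Let $R$ be the power of 2 with $\omega^{-1/(2\nu+1)}<R\le2\omega^{-1/(2\nu+1)}$, and put $t=\lceil(2\nu+1)\tau\rceil$. There are $h^{-\tau}\le R^t$ leaves, so we can assign to them distinct polynomials $\pi_c$ of degree less than $t$ over the field with $R$ elements. Apply Lemma 2 with both parameters equal to $R$, and set
$$\zeta_c=R^{-1/2}\sum_ie_{i,\pi_c(i)}.$$
These are unit vectors whose derivatives up to order $\nu$ are $O(R^{2\nu})=O(1/\beta)$. Distinct polynomials agree at fewer than $t$ points. Hence
$$0\le\beta\langle\zeta_c,\zeta_{c'}\rangle\le t\beta/R\le t\omega\lesssim w\qquad(c\ne c').\tag{13}$$

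Let $c(U)$ be the leaf with which $(\eta_i)$ begins, and define
$$X=\kappa(U+V),\qquad V=he_{c(U)}+\beta\zeta_{c(U)}.$$
For a small constant $\kappa$ we have $X\in\mathcal C_\nu$. The vector $V$ is constant on each leaf and has norm at most $2h$. Two values of $X$ whose longest common prefix has length $j$ are therefore at distance $\asymp\kappa q^j$.

Decrease $\kappa$ so that this distance is at most $q^{j+1}$. If $q^{j+1}<r\le q^j$, then $\varphi_x(r)\ge q^{j\tau}\ge r^\tau$ at every possible value $x$ of $X$. The lower bound on distances gives $\varphi_x(r)\lesssim r^\tau$. The possible values form a compact set, which is the support of $X$.

*The alternative.* Fix $x$ in the support, with leaf $c$. By (13), a bounded multiple $f$ of a function from Lemma 3 takes the value $\beta\langle\zeta_c,\zeta_{c'}\rangle$ on each leaf $c'\ne c$, and the value 0 on $c$. Define
$$m_1(u)=\kappa'\{\langle\zeta_c,u/\kappa\rangle-f(y,v)\},$$
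where $y$ and $v$ are the projections of $u/\kappa$ onto $\mathbb R^d$ and $\mathcal E$. For a small constant $\kappa'$ we have $m_1\in\mathcal M$, and
$$m_1(X)=\kappa'\beta\,1_{\{c(U)=c\}}.$$
Thus $nE\,m_1(X)^2\asymp n\beta^2h^\tau\lesssim1$. By (7) and (11), $R_n(\hat m,x)\gtrsim\beta^2\asymp\rho_n$. Together with (a), this gives the minimax order.

*(c)* Keep $U$ on its interval. On further disjoint pairs of intervals construct $V_1,V_2,\dots$ as above, for sample sizes $n_1<n_2<\cdots$ to be chosen. There are $\kappa_j\in(0,2^{-j}]$, independent of these sample sizes, such that the derivatives of $\kappa_jV_j$ up to order $\nu$ are bounded by $2^{-j}$.

Let $X=\kappa(U+\sum_j\kappa_jV_j)$. Each $V_j$ is a Lipschitz function of $U$, with a constant depending only on $\tau$. The distance estimates therefore persist, and the law of $X$ belongs to $\mathcal P(\nu,r^\tau)$ for small $\kappa$.

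Apply the argument of (b) to the components $U$ and $V_j$, after undoing the factor $\kappa_j$. It gives $R_{n_j}(\hat m,x)\ge c_j\rho_{n_j}$ on the support, where $c_j>0$ does not depend on the sample sizes. It remains to choose $n_j$ with $\varepsilon_{n_j}\le c_j$. □

**Proof of Theorem 3:** In both parts take $J=\lceil(\log n)^{(1+4/\alpha)/(2\nu+1)}\rceil$. Then $J\ge\log n$ and $J^{-2\nu}\asymp\rho_n^*$.

*(a)* For large $n$ apply (6) with
$$h=(8c/\log n)^{1/\alpha},\qquad t=\lfloor\log n/(8\log(3J))\rfloor.$$
The first two terms are $\lesssim\rho_n^*\log\log n$, and the third is at most $n^{-1/4}$.

For the last assertion, $\mathcal C_\nu$ can be covered by $\exp(c_\nu h^{-1/\nu})$ balls of radius $h$, for $0<h\le1$ (Kolmogorov and Tikhomirov 1961). This supplies the partition needed in the proof of (6), without (B1).

*(b)* For any integer $D\ge1$ there are $n$ vectors in $\{\pm D^{-1/2}\}^D$ whose pairwise inner products have modulus at most $2(D^{-1}\log n)^{1/2}$. Indeed, with random signs, Hoeffding's inequality bounds the failure probability for each pair by $2n^{-2}$. By Lemma 2, these vectors can be realized on any fixed interval as functions whose derivatives up to order $\nu$ are $O(D^\nu)$.

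On two disjoint intervals, take such families $\xi_1,\dots,\xi_n$ with $D=\lceil16\log n\rceil$ and $\zeta_1,\dots,\zeta_n$ with $D=J$. Put $h=(\log n)^{-1/\alpha}\le(\log n)^{-\nu}$ and $\beta=J^{-\nu}\le h$. For $i\ne j$ we then have
$$\|\xi_i-\xi_j\|\ge1,\qquad\beta|\langle\zeta_i,\zeta_j\rangle|\le2h^2.$$

Let $X$ be uniform on the curves $x_i=\kappa(h\xi_i+\beta\zeta_i)$. For small $\kappa$, they lie in $\mathcal C_\nu$ and their mutual distances are less than $h$. Hence $\varphi_{x_i}(r)=1$ for $r\ge h$, and $\varphi_{x_i}(r)\ge1/n\ge\exp(-r^{-\alpha})$ for $r<h$.

Fix $i$, and let $y$ be the projection of $u/\kappa$ onto the span of the $\xi_j$. Define
$$m_1(u)=\kappa'\Big\{\langle\zeta_i,u/\kappa\rangle-\sum_{j\ne i}\beta\langle\zeta_i,\zeta_j\rangle\,\psi\big(25h^{-2}\|y-h\xi_j\|^2\big)\Big\}.$$
The terms of the sum have disjoint supports and coefficients $O(h^2)$, so $m_1\in\mathcal M$ for a small constant $\kappa'$. Since $m_1(x_j)=\kappa'\beta1_{\{j=i\}}$, we have $nE\,m_1(X)^2\lesssim1$. Now (7) gives $R_n(\hat m,x_i)\gtrsim\beta^2\asymp\rho_n^*$. □

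**Proof of Corollary 2:** Put $F_n(x)=E\min_wF(w,x)$. This is nonincreasing in $n$, because a new observation can be given weight zero. The upper bounds above were proved for $\int_GF_n\,dP$, and $R_n(\hat m_O,x)\lesssim F_n(x)$.

For (a), let $G_j$ be the set of curves satisfying the inequalities in (B1) and (B2) with $\varphi(r)=r^\tau/j$ and $A=j$. It is a Borel set, since rational $r$ suffice, and $\bigcup_jG_j$ has probability one. By the proof of Theorem 2(a),
$$\int_{G_j}\sum_{i\ge2}\frac{F_{2^i}(x)}{i^2\rho_{2^i}}\,dP(x)<\infty.$$
Hence $F_{2^i}(x)=o(i^2\rho_{2^i})$ almost everywhere. Monotonicity extends this to all $n$, because $\rho_n\asymp\rho_{2^i}$ for $2^i\le n\le2^{i+1}$.

For (b), argue in the same way with $\varphi(r)=\exp(-jr^{-\alpha})$, Theorem 3(a) and the sample sizes $2^{2^i}$. □

## References

[1] Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

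[2] Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 3–15.

[3] Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 211–246.

[4] Baíllo, A. and Grané, A. (2007). Local linear regression for functional predictor and scalar response. Working Paper 07-61, Universidad Carlos III de Madrid. Journal version: *J. Multivariate Anal.*, 100 (2009), 102–111.

[5] Berlinet, A., Elamine, A. and Mas, A. (2011). Local linear regression for functional data. *Ann. Inst. Statist. Math.*, 63, 1047–1075.

[6] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.*, 54, 177–186.

[7] DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 918–925.

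[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 238–270.

[9] Ferraty, F. and Nagy, S. (2022). Scalar-on-function local linear regression and beyond. *Biometrika*, 109, 439–455. arXiv:1907.08074.

[10] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer, New York.

[11] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64, 76–102.

[12] Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49, 3153–3180.

[13] Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

[14] Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 189–206.

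[15] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2*, 17, 277–364.

[16] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 6, 1745–1778.

[17] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.*, 6, 1122–1137.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[19] Vovk, V. (2001). Competitive on-line statistics. *Internat. Statist. Rev.*, 69, 213–248.
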